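# How Much Harder Is Learning a Quantified Query Than Verifying It?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user's qhorn query can be *verified* or *learned* by asking her to label example objects. We compare the two tasks on the whole class qhorn, one query at a time. We determine the size of the smallest verification set of every query to within two questions. We then show that a query on $n$ propositions that can be verified with $t$ questions can be learned with $t^{\lg(n/\lg t)+O(1)}$ questions, and that this exponent is optimal up to the additive constant. The same tight bound relates teaching to learning with membership queries for ordinary definite Horn formulas. If we count tuples instead of questions, the gap for qhorn is exponential. For queries promised to have bounded *alias width*, the worst-case gap is a factor of $\Theta(n)$.

## 1. Introduction

A friend has asked you to order her usual box of chocolates, and she has written her requirements on a napkin. The writing is smudged, so you describe a few boxes to her over the phone to check that you have read it correctly. The call takes a minute. A week later she asks again, with new requirements, and this time you lose the napkin. You know that a short call would have confirmed the order. Is there a short call that recovers it?

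Abouzied, Angluin, Papadimitriou, Hellerstein and Silberschatz [1] formalized both conversations for *qhorn*, the class of conjunctions of quantified Horn expressions. They showed that learning qhorn takes $\Omega(2^n)$ questions, and they gave learning and verification algorithms for two subclasses. Those algorithms trust that the user's intended query lies in the subclass.

We drop that assumption. A learner that is correct on all of qhorn cannot stop until its questions form a verification set for the target. Verification is therefore a lower bound on learning, separately for each query. We ask about the converse: *is every query that is easy to verify also easy to learn?*

For arbitrary classes the answer is no. Among the queries "accept only this secret object", each is verified by one question, yet learning requires exhaustive search. Qhorn contains such password families [1], but it also contains many close rivals of each query, and a verifier must exclude those too. We show that a query with few close rivals can hide only short passwords.

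### 1.1 Our contributions

Throughout, $n$ is the number of propositions and $k$ is the number of expressions in a query.

1. **In questions, the gap is quasi-polynomial.** One learner, told nothing about its target, identifies every qhorn query. It asks $t^{\lg(n/\lg t)+O(1)}$ questions whenever the target has a verification set of size $t\ge n$ (§3.1). The exponent is optimal up to the additive constant (§3.2).
2. **The same holds for ordinary Horn formulas.** A definite Horn formula with a teaching set of size $t$ can be learned from that many membership queries alone, and the bound is again tight (§3.1, §3.2).
3. **In tuples, the gap is exponential.** Some qhorn queries can be verified with $O(n)$ tuples in total, but learning them takes $2^{\Omega(n)}$ tuples (§3.3).
4. **With bounded aliases, the gap is linear.** For fixed $s$ and $3n\le k\le 2^{n/4}$, the class of alias width at most $s$ takes $\Theta(kn^s)$ questions to learn (§3.4) and $\Theta(kn^{s-1})$ to verify (§4.2).

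The first result rests on a formula for the size of the smallest verification set (§4.1). Unlike [1], we do not bound running time or the size of a qhorn question. Section 3.3 gives obstacles to bounding either.

## 2. Preliminaries

### 2.1 Qhorn

Let $U$ be a set of $n$ Boolean variables. We identify a *tuple* with its set of true variables, so $U$ is also the all-true tuple. A *box* is a nonempty set of tuples. It *covers* a set $C$ if one of its tuples contains $C$.

A qhorn query is a conjunction of expressions of two kinds.

- An *existential conjunction* $\exists C$ holds if the box covers $C$.
- A *universal Horn expression* $\forall B\to h$, with $h\notin B$, holds if every tuple containing the body $B$ also contains the head $h$. The body may be empty. The expression always comes with its *guarantee clause* $\exists(B\cup\{h\})$.

The other forms in [1] can be rewritten into these two. A box that satisfies the query is an *answer*. A *question* shows the user a box and asks whether it is an answer.

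A tuple is **legal** if it violates no universal expression. The family $\mathcal L$ of legal tuples contains $U$ and is closed under intersection. We write $\mathrm{cl}(X)$ for the least legal tuple containing $X$. To **test** $X$ is to ask about $\{U,X\}$, which is an answer exactly when $X$ is legal.

Consider $\mathrm{cl}(\emptyset)$ together with the closures of all existential conjunctions and guarantee clauses. The maximal sets among these are the **witnesses** of the query, and they form an antichain $\mathcal A$. A box is an answer exactly when all its tuples are legal and it covers every witness.

### 2.2 Near misses

**Definition 2.1.** A **near miss** is an illegal tuple $Q$ such that, for every legal $X$, the tuple $Q\cap X$ is legal or equals $Q$. A **characteristic tuple** is a legal tuple, other than $U$, that is not an intersection of strictly larger legal tuples. We write $N$ for the number of near misses and $J$ for the number of characteristic tuples.

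For example, $\forall x_1\to x_2\ \ \forall x_1\to x_3$ has the near misses $100$, $110$ and $101$. Every legal tuple other than $U$ is the intersection of the characteristic tuples above it.

Near misses are the quasi-closed, non-closed sets of closure theory [9, 13], where the following facts are standard.

**Lemma 2.1.**

(a) *If a near miss $Q$ violates an expression $\forall B\to h$ of the query, then $\mathrm{cl}(Q)=\mathrm{cl}(B)$.*

(b) *Every illegal tuple $X$ contains a near miss $Q$ with $\mathrm{cl}(Q)\not\subseteq X$.*

(c) *If $\mathcal L'\supsetneq\mathcal L$ is closed under intersection, then $\mathcal L'$ contains a near miss of $\mathcal L$.*

*Proof:* (a) The tuple $Q\cap\mathrm{cl}(B)$ violates the same expression, so it equals $Q$. Thus $B\subseteq Q\subseteq\mathrm{cl}(B)$.

(b) Let $Q=X\cap M$ be minimal among the illegal intersections of $X$ with a legal tuple $M$. By minimality it is a near miss. Since $\mathrm{cl}(Q)\subseteq M$ and $\mathrm{cl}(Q)\ne Q$, we have $\mathrm{cl}(Q)\not\subseteq X$.

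(c) Any minimal member of $\mathcal L'\setminus\mathcal L$ is a near miss. ∎

By (a), if the closure of every body has at most $c$ variables, then $N\le k2^c$.

**Proposition 2.2.** *Two queries are equivalent iff they have the same pair $(\mathcal L,\mathcal A)$. An intersection-closed family $\mathcal L\ni U$ and a nonempty antichain $\mathcal A\subseteq\mathcal L$ come from a query iff $\mathcal A$ covers every near miss of $\mathcal L$.*

*Proof:* Tests determine $\mathcal L$. The box $\mathcal A$ is an answer, so the witness antichains of equivalent queries cover each other and are equal.

The covering condition is necessary by Lemma 2.1(a) and the guarantee clauses. When it holds, take $\exists A$ for each $A\in\mathcal A$, and $\forall Q\to h$ for each near miss $Q$ and each $h\in\mathrm{cl}(Q)\setminus Q$. By Lemma 2.1(b) this query has legal family $\mathcal L$, and $\mathcal A$ covers its guarantee clauses. ∎

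### 2.3 Verifying and learning

**Definition 2.2.** A **verification set** for $q$ is a set of questions such that every qhorn query that agrees with $q$ on them is equivalent to $q$. Its least size is $\mathrm{ver}(q)$.

A *learner* asks questions adaptively and deterministically, and outputs a query equivalent to the target.

We also consider the classical *flat* model. There the target is a definite Horn formula with model set $\mathcal L$, and a membership query is a test. The **teaching size** is the least number of tests that distinguish $\mathcal L$ from all other definite Horn formulas on $U$ [12].

The teaching size equals $N+J$ (compare [8, 9]). Adding a near miss to $\mathcal L$, or deleting a characteristic tuple, preserves closure under intersection, so each of these tuples must be tested. Conversely, a rival that contains the characteristic tuples contains $\mathcal L$, and then Lemma 2.1(c) applies.

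## 3. Query Learning

### 3.1 Learning verifiable queries

**Theorem 3.1.** *There is a learner for qhorn that, for every $t$ with $n\le t\le 2^{n/2}$, asks*
$$O\big(t^{\,\lg(n/\lg t)+6}\big)$$
*questions on every target with $\mathrm{ver}(q)\le t$. The learner is not given $t$. The same holds in the flat model, with teaching size in place of $\mathrm{ver}$.*

*Proof:* Suppose first that $t$ is known. By Theorem 4.1, whose proof uses only §2, the target has at most $t$ near misses and at most $t+1$ witnesses. We learn $\mathcal L$ by Lemma 3.4. We then learn $\mathcal A$ by Lemma 3.5, stopping after at most $t+1$ witnesses. Whatever the target, this takes
$$O\Big(t^3\tbinom{n}{\le r}\Big)\ \text{questions},\qquad r=\lfloor\lg(t+1)\rfloor .$$
In the flat model we have $N,J\le t$, and Lemma 3.4 alone suffices.

If $t$ is unknown, we try the guesses $n,2n,4n,\dots$. When a run produces a candidate whose verification or teaching set is no larger than the current guess, we ask that set, and we stop if the user agrees with the candidate on all of it. Any output is therefore correct, and we stop at a guess smaller than $2t$.

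Put $\ell=\lg t$. Every run has $r\le\ell+1$, so
$$\tbinom{n}{\le r}\le\Big(\frac{en}{\ell+1}\Big)^{\ell+1}\le en\cdot t^{\,\lg(n/\ell)+\lg e}.$$
Summing over the guesses gives the bound. ∎

#### 3.1.1 Finding illegal tuples

The learner keeps a set $H$ of implications $S\to W$. A tuple is *$H$-closed* if it satisfies all of them, and $H(X)$ is the least $H$-closed superset of $X$. We call $H$ *sound* if every legal tuple is $H$-closed.

For a tuple $W$ and a family $\mathcal S$, let $\mathcal F(W,\mathcal S)$ consist of the $H$-closed subsets of $W$ that contain no member of $\mathcal S$. The procedure $\mathrm{Search}(W,\mathcal S)$ lists this family by nonincreasing size. It returns an illegal member, or nothing. It has two versions.

- **Pooled search** is used for qhorn. It asks about the whole list together with $U$. On a non-answer, it locates the first illegal member by binary search. This takes at most $n+1$ questions and never misses.
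- **Flat search** goes through the list in order. It skips any member that is an intersection of one or more members already found legal, and tests the others. It stops at the first illegal member, or gives up after $t+2$ tests.

**Lemma 3.2.** *Let $H$ be sound, let $W$ be $H$-closed, and let $J\le t$. Suppose that $W\subseteq\mathrm{cl}(S)$ for every $S\in\mathcal S$ with $S\subseteq W$. Then flat search finds an illegal member of $\mathcal F(W,\mathcal S)$ if there is one.*

*Proof:* Skipped members are legal, so it suffices to show that at most $J+1$ tests report a legal tuple.

Let $D\ne W$ be tested and legal. Then $D$ is the intersection of the tuples $M\cap W$, where $M$ ranges over the characteristic tuples that contain $D$ but not $W$. Each such $M\cap W$ is $H$-closed. It contains no member of $\mathcal S$, since otherwise $M$ would contain $W$. So it is on the list.

If all these tuples were strictly larger than $D$, each would already have been skipped or found legal, and $D$ would have been skipped. Hence $D=M\cap W$ for one of the $J$ characteristic tuples. ∎

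**Definition 3.1.** A **seed** is an inclusion-minimal tuple among those that are $H$-closed and illegal.

If $H$ is sound, every seed is a near miss, because its intersection with a legal tuple is $H$-closed.

Given an $H$-closed illegal tuple $X$, the procedure $\mathrm{Shrink}(X)$ repeatedly replaces $X$ by the result of $\mathrm{Search}(X,\{X\})$ until nothing is returned. These calls meet the condition on $W$ and $\mathcal S$ in Lemma 3.2. So Shrink finds a seed inside $X$ with at most $n+1$ searches.

#### 3.1.2 Learning universal Horn expressions

A seed $S$ is the body of a missing implication. The difficulty is to find $\mathrm{cl}(S)$. It may be much larger than $S$, and every tuple strictly between the two is illegal, so tests give no sign of progress. Algorithm 1 guesses $r$ more variables and lets $H$ supply the rest.

**Algorithm 1: Learn the legal tuples, given $t$**

Set $H=\emptyset$, $\mathcal S=\emptyset$ and $r=\lfloor\lg(t+1)\rfloor$. Repeat the following for at most $2t+1$ rounds, and fail if no round returns.

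1. If $\mathcal S=\emptyset$, let $\mathcal W=\{U\}$. Otherwise let
$$\mathcal W=\{H(S\cup G): S\in\mathcal S,\ G\subseteq U,\ |G|\le r\}.$$
2. Run $\mathrm{Search}(W,\mathcal S)$ for every $W\in\mathcal W$. If some search returns a tuple $X$, add $\mathrm{Shrink}(X)$ to $\mathcal S$ for one such $X$ and end the round.
3. If $\mathcal S=\emptyset$, return $H$.
4. Test all members of $\mathcal W$. Choose an inclusion-minimal legal member $W$, and fail if there is none. Choose $S\in\mathcal S$ with $S\subseteq W$ and add $S\to W$ to $H$. Delete from $\mathcal S$ the tuples that are no longer $H$-closed.

The next lemma is the main step. It shows that a closure that needs many guesses creates many near misses.

**Lemma 3.3.** *Let $N\le t$, and in the flat model also $J\le t$. Suppose that $H$ is sound and that a round reaches step 4. If $C$ is inclusion-minimal among the closures of members of $\mathcal S$, then $C\in\mathcal W$.*

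*Proof:* Write $C=\mathrm{cl}(S_0)$ with $S_0\in\mathcal S$. For $G\subseteq C$ put $W_G=H(S_0\cup G)$. By soundness, $W_G\subseteq C$. By the choice of $C$, every member of $\mathcal S$ inside $C$ has closure $C$. So $W_G$ meets the condition of Lemma 3.2. Step 2 found nothing, so for $|G|\le r$ every member of $\mathcal F(W_G,\mathcal S)$ is legal.

We claim that if $|G|\le r$ and $W_G\neq C$, then $W_G$ is a near miss. It is illegal because its closure is $C$. For legal $X$, the tuple $X\cap W_G$ is $H$-closed. If it contains a member of $\mathcal S$, then $X\supseteq C$ and $X\cap W_G=W_G$. Otherwise it lies in $\mathcal F(W_G,\mathcal S)$ and is legal. This proves the claim.

Now let $G^*\subseteq C$ be a smallest set with $W_{G^*}=C$. Distinct subsets of $G^*$ give distinct tuples. Indeed, if $W_{G_1}=W_{G_2}$ and $x\in G_1\setminus G_2$, then $x\in W_{G^*\setminus\{x\}}$, and $x$ could be dropped from $G^*$.

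If $|G^*|>r$, the proper subsets of an $(r+1)$-element subset of $G^*$ give $2^{r+1}-1>t$ distinct near misses. This is impossible, so $|G^*|\le r$ and $C\in\mathcal W$. ∎

**Lemma 3.4.** *For $t\ge n$, Algorithm 1 asks $O\big(t^3\binom{n}{\le r}\big)$ questions on any target. If $N\le t$, and in the flat model also $J\le t$, it returns $H$ whose closed tuples are exactly the legal tuples.*

*Proof:* There are $O(t)$ rounds. Each makes $O\big(t\binom n{\le r}\big)$ searches and tests, and a search takes at most $t+2$ questions.

For correctness, we maintain that $H$ is sound and that $\mathcal S$ consists of seeds. Step 2 preserves this. In step 4, Lemma 3.3 shows that $\mathcal W$ has a legal member. For the chosen $S$ and $W$, it also gives a legal $C\in\mathcal W$ with $C\subseteq\mathrm{cl}(S)\subseteq W$. The minimality of $W$ forces $W=\mathrm{cl}(S)$, so $H$ stays sound. A seed that remains $H$-closed remains a seed.

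Every round that does not return adds a seed or deletes at least one. An added seed is new, because it contains no current member of $\mathcal S$ and deleted members are never $H$-closed again. Seeds are near misses, so there are at most $2N$ such rounds. When the algorithm returns, $\mathrm{Search}(U,\emptyset)$ has shown that every $H$-closed tuple is legal. ∎

#### 3.1.3 Learning existential conjunctions

**Lemma 3.5.** *Once $\mathcal L$ is known, $n+1$ questions per witness suffice to learn $\mathcal A$.*

*Proof:* List $\mathcal L$ by nonincreasing size as $X_1=U,X_2,\dots,X_m$. Let $\mathcal D$ be the set of witnesses found so far. If $\mathcal D$ is nonempty, ask about it. If it is an answer, then $\mathcal D=\mathcal A$.

Otherwise, use binary search to find the largest $i$ for which $\mathcal D\cup\{X_i,\dots,X_m\}$ is an answer. Some witness $A$ lies inside $X_i$ and is not covered by $\mathcal D\cup\{X_{i+1},\dots,X_m\}$. As $A$ is legal, $A=X_j$ for some $j\le i$, so $|A|\ge|X_i|$. Thus $X_i=A$ is a new witness. ∎

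### 3.2 A matching lower bound

**Theorem 3.6.** *Let $2n^2\le t\le2^{n/2}$. Every learner, even one given $t$, asks at least $t^{\,\lg(n/\lg t)-4}$ questions on some query with $\mathrm{ver}(q)\le t$. The same holds in the flat model for teaching size.*

*Proof:* A *Steiner triple system* is a family of triples in which every pair of points lies in exactly one triple. A *subsystem* is a set of points that contains the triple through any two of its points. Doyen [11] proved that for every $m\equiv1,3\pmod 6$ there is a system on $m$ points whose only proper subsystems are the empty set, the points and the triples.

Put $\ell=\lg t$. Choose $d$ with $\lfloor\ell\rfloor-4\le d\le\lfloor\ell\rfloor-1$ and $m=n-d\equiv1,3\pmod6$. For each $d$-element set $Y\subseteq U$, place Doyen's system on $U\setminus Y$. The query $q_Y$ has $\forall\emptyset\to y$ for each $y\in Y$, and it says that any two variables of a triple imply the third. Apart from $U$, each of its legal tuples consists of $Y$ together with nothing, one point or one triple.

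*Each $q_Y$ is easy to verify.* The intersection of a near miss $Q$ with $Y$ is $Q$ or $Y$. So either $Q\subsetneq Y$, or, by Lemma 2.1(a), $Q$ is $Y$ together with two points. Hence $N\le2^d+\binom m2$. Both $J$ and $|\mathcal A|$ are at most $1+m+\binom m2/3$. By Theorem 4.1 and §2.3, both $\mathrm{ver}(q_Y)$ and the teaching size are at most $2^d+n^2\le t$.

*The set $Y$ is hard to find.* An adversary accepts the box $\{U\}$ and rejects every other box. Every other box contains a tuple $X\neq U$. This tuple is legal for $q_Y$ only if $Y\subseteq X$ and $|X|\le d+3$. So each response eliminates at most $\binom{d+3}3\le n^3$ targets. The number of questions is therefore at least
$$\frac{\binom nd-1}{n^3}\ \ge\ \frac{(n/\ell)^{\ell-5}}{2n^3}\ \ge\ \frac{t^{\,\lg(n/\ell)}}{2n^8}\ \ge\ t^{\,\lg(n/\ell)-4}.$$
Tests are questions, so the bound also applies in the flat model. ∎

In particular, for each constant $c>2$, the queries verifiable with $n^c$ questions take $n^{(c+o(1))\lg n}$ questions to learn in the worst case.

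### 3.3 Counting tuples and time

In the flat model, Theorem 3.1 also bounds the total number of tuples shown to the user. The corresponding statement for qhorn is false. Guarantee clauses tell a verifier where the user's Horn expressions can lie, but a learner does not yet know which small box will satisfy her.

**Theorem 3.7.** *For every sufficiently large $n$ divisible by 4, there is a family of qhorn queries of size $O(n)$ such that:*

1. *each query has a verification set with $O(n)$ tuples in total;*
2. *every learner for the family shows $2^{\Omega(n)}$ tuples on some query.*

*Proof:* Let $m=n/4$. We use a simple 8-regular graph on $m$ vertices in which more than $|S|$ edges leave every nonempty set $S$ of at most $m/2$ vertices. Such graphs exist for all large $m$ [6].

The variables are the $n$ edges. The universal expressions say that any two edges at a vertex imply each other edge at that vertex. So a tuple is legal iff at every vertex it has at most one edge or all eight. Stars and matchings are legal. For each matching $A$ with at least two edges, the query $q_A$ adds $\exists A$. Its witnesses are $A$ and the $m$ stars.

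*Verification.* Each near miss lies inside a star, so $N=O(n)$. Each star is the closure of a near miss. Take the verification set in the proof of Theorem 4.1, and replace its question $\mathcal L$ by the box consisting of $U$, $\emptyset$, the single edges, and the tuples $A\setminus\{x\}$ for $x\in A$. There are now $O(n)$ tuples in total.

The only use of the question $\mathcal L$ in that proof is to show that each legal tuple $X$ is also legal for an agreeing query $q'$. We check this directly. The box $\mathcal A$ is an answer to $q'$. By the guarantee clauses, each universal expression of $q'$ therefore has all its variables in some $W\in\mathcal A$. The tuple $X\cap W$ is an intersection of tuples from $\mathcal A$ and the new box, so it is legal for $q'$. Hence $X$ satisfies the expression.

*Learning.* Let $X\ne U$ be legal, and let $S$ be the set of vertices that meet an edge outside $X$. Every edge leaving $S$ is in $X$, and each vertex of $S$ meets at most one edge of $X$. Hence $|S|>m/2$, and $X$ omits at least $7|S|/2=\Omega(n)$ edges.

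Mark each edge independently with probability $1/2$. Let $A$ consist of the marked edges with no marked neighbor, so that $A$ is a matching. An edge belongs to $A$ with probability $2^{-15}$, and this event depends on only 15 marks. Degrees are bounded, so among the edges outside $X$ we can greedily choose $\Omega(n)$ whose events are independent. Thus
$$\Pr[A\subseteq X]\le\varepsilon=2^{-\Omega(n)}\qquad\text{for every legal }X\neq U.$$
In particular, each individual matching has probability at most $\varepsilon$.

If a box contains $U$ or an illegal tuple, its response does not depend on $A$, and the adversary gives that response. It rejects all other boxes. This is correct for every $A$ that lies inside no displayed legal tuple other than $U$.

Only $n+1$ matchings have fewer than two edges. So after $T$ tuples, the consistent targets have probability at least $1-(T+n+1)\varepsilon$. At least two remain unless $T\ge1/\varepsilon-n-2$. ∎

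A recent construction of Babin [5] shows that even the flat learner is unlikely to have a fast implementation.

**Proposition 3.8.** *If some flat learner runs in time quasi-polynomial in $n$ and the teaching size, then every problem in NP can be solved in quasi-polynomial time.*

*Proof:* Let $\varphi$ be a 3-CNF with distinct clauses on $\nu$ variables. Babin's formula has a variable for each literal, variables $g_{c,0},\dots,g_{c,\nu}$ for each clause $c$, and a variable $x$. The negations of the literals of $c$ together imply $g_{c,0}$. The variable $g_{c,j-1}$ and either literal of the $j$th variable imply $g_{c,j}$. Each $g_{c,\nu}$ implies $x$. Babin computes in polynomial time a list of characteristic tuples that is complete iff $\varphi$ is unsatisfiable [5, Proposition 5.2 and Lemma 6.2].

A body contains at most three literals. So it starts at most eight runs along the chains $g_{c,0},g_{c,1},\dots$, each of at most four variables. Its closure thus has bounded size, and $N$ is polynomial. If $\varphi$ is unsatisfiable, the teaching size is therefore at most a known polynomial.

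Simulate the learner on this formula for the corresponding time. If it halts, it has tested every characteristic tuple (§2.3). So $\varphi$ is unsatisfiable iff the learner halts and every legal tuple other than $U$ that it tested is an intersection of listed tuples. ∎

### 3.4 Learning with bounded aliases

The intractability proof in [1] hides an *alias*, a set of variables that must be all true or all false. The following parameter also counts aliases that appear only after other variables are fixed.

**Definition 3.2.** The **alias width** of a query is the largest value of $|D\setminus C|$ over legal tuples $C\subsetneq D$ with no legal tuple strictly between them.

Role-preserving queries have alias width at most one.

**Theorem 3.9.** *Fix $s\ge1$ and let $3n\le k\le2^{n/4}$. Learning the queries of size at most $k$ and alias width at most $s$ takes $\Theta(kn^s)$ questions.*

*Proof of the upper bound:* By Lemma 3.5 it suffices to learn $\mathcal L$.

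A *block* is a nonempty set of at most $s$ variables. A *step* $(X,Y)$ removes a block $Y\subseteq X$ from $X$. Any legal tuple can be reached from any larger one by steps through legal tuples. Since $(X\setminus Y)\cap C=C\setminus Y$ when $C\subseteq X$, we have:

$(*)$ If $C\subseteq X$, $C$ is legal and $C\setminus Y$ is illegal, then $X\setminus Y$ is illegal.

The learner *records* pairs $(C,Y)$ with $C$ legal and $C\setminus Y$ illegal. Such a record *refutes* all steps $(X,Y)$ with $X\supseteq C$. The learner also keeps a descending *path* of legal tuples starting at $U$. Finally, it keeps a *log* of unrefuted steps that lead from the path to illegal tuples.

**Algorithm 2: One phase, repeated until step 1 returns**

1. If the log is empty, run pooled search on the tuples reachable from $U$ by unrefuted steps. If all are legal, return them. Otherwise take unrefuted steps from $U$ to the illegal tuple found, which is a largest one. The earlier tuples form the path, and the last step is logged.
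2. Take a logged step $(X,Y)$ with $X$ lowest on the path, and cut the path below $X$. From now on $X$ denotes the end of the path. Unmark all blocks.
3. While some unmarked block $Y'\subseteq X$ has $(X,Y')$ neither refuted nor logged, test $X\setminus Y'$.
   - If it is illegal, log $(X,Y')$.
   - If it is legal, mark $Y'$ and test $X\setminus(Y'\cup Y)$. If that tuple is illegal, append $X\setminus Y'$ to the path.
4. For every block $Y'$ that meets $Y$, test $X\setminus Y'$, and record $(X,Y')$ if the result is illegal. Delete all logged steps whose block meets $Y$.

By $(*)$, every legal tuple is reachable by unrefuted steps, so the returned family is $\mathcal L$.

We claim that after step 3, $X$ is minimal among the legal tuples $C$ with $C\setminus Y$ illegal. Suppose that a smaller $C$ exists. Then some block $Y'\subseteq X$ has $X\setminus Y'$ legal and containing $C$. This step is neither refuted nor logged, so $Y'$ was marked. By $(*)$, $Y'$ was removed when it was marked, contradicting $Y'\subseteq X$.

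Assign to the phase an expression $\forall B\to h$ that $X\setminus Y$ violates. Then $h\in Y$, and minimality gives $X=\mathrm{cl}(B)$. An earlier phase with the same expression would have recorded $(\mathrm{cl}(B),Y)$, which refutes the step chosen in step 2. So there are at most $k$ complete phases.

A phase asks $O(n^s)$ questions, apart from the tests that add to the log. We charge those tests when their entries are deleted. Only $O(n^{s-1})$ blocks meet $Y$, and each has at most $n+1$ entries, one per tuple on the path. So a phase deletes $O(n^s)$ entries. The log ends empty, and the total is $O(kn^s)$. ∎

*Proof of the lower bound:* Put $m=\lfloor k/(3n)\rfloor$. Take $\lceil\lg m\rceil$ pairs of *selector* variables, and $m$ distinct sets $B_1,\dots,B_m$ that each contain exactly one selector from every pair. Take a set $Z$ of $w\ge n/2-s$ other variables, with $s$ dividing $w$. The *common part* of our queries consists of $\exists U$ and expressions saying that the two selectors of any pair together imply each $z\in Z$.

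For each $j$, choose an ordered partition of $Z$ into blocks of size $s$. Add expressions $\forall B_j\cup\{z\}\to z'$ that form a cycle within each block (if $s\ge 2$) and link each block to the preceding one. The query has size at most $3mw\le k$.

A tuple whose selectors are exactly $B_j$ is legal iff its part in $Z$ is a prefix of the $j$th partition. The legality of other tuples does not depend on the partitions. Variables outside $Z$ are never heads and can be removed one at a time, so the alias width is at most $s$.

Put $\lambda=mw/s=\Omega(k)$. The number of targets is
$$\big(w!/(s!)^{w/s}\big)^m\ \ge\ \big((w/e)^s/s!\big)^{\lambda}.$$
We may assume that the learner asks no question whose response is already determined. Then each accepted box reveals a new nonempty prefix of some partition, so at most $\lambda$ boxes are accepted in any run. A learner that asks at most $D$ questions thus has at most $\binom D{\le\lambda}\le(e(D+\lambda)/\lambda)^\lambda$ outcomes. Comparing the two counts gives $D=\Omega(\lambda w^s)=\Omega(kn^s)$. ∎

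The causal-density lower bound in [1] does not conflict with this theorem. Its proof considers two-tuple questions, whereas pooled search uses large boxes.

## 4. Query Verification

### 4.1 Verifying against all of qhorn

**Definition 4.1.** A witness is **free** if it is neither $\mathrm{cl}(\emptyset)$ nor the closure of a near miss. We write $a$ for the number of free witnesses.

Thus $|\mathcal A|\le N+a+1$. For a free witness $A$, form $\mathcal A^A$ by replacing $A$ in $\mathcal A$ with its legal proper subsets and keeping the maximal tuples. A near miss inside $A$ has its closure strictly inside $A$. So by Proposition 2.2, $(\mathcal L,\mathcal A^A)$ comes from a qhorn query.

**Theorem 4.1.** *Every qhorn query satisfies $N+a\le\mathrm{ver}(q)\le N+a+2$.*

*Proof of the upper bound:* We ask the following questions.

| Question | Number | Expected response |
|---|---|---|
| the box $\mathcal L$ | 1 | answer |
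| the box $\mathcal A$ | 1 | answer |
| $\{U,Q\}$ for each near miss $Q$ | $N$ | non-answer |
| $\mathcal A^A$ for each free witness $A$ | $a$ | non-answer |

Suppose that a query with the pair $(\mathcal L',\mathcal A')$ agrees. The first question gives $\mathcal L\subseteq\mathcal L'$. The tests and Lemma 2.1(c) then give $\mathcal L'=\mathcal L$.

The second question shows that $\mathcal A$ covers every member of $\mathcal A'$. In the other direction, $\mathcal A'$ covers every witness that is not free, by Proposition 2.2. If $A$ is free, some member of $\mathcal A'$ is covered by $\mathcal A$ but not by $\mathcal A^A$, and that member must be $A$. The two antichains cover each other, so they are equal. ∎

*Proof of the lower bound:* We give $N+a$ rival queries such that no question separates $q$ from two of them.

*Case 1: a free witness $A$.* The rival is $(\mathcal L,\mathcal A^A)$. A box that separates it from $q$ has only legal tuples and covers every witness of $q$ except $A$. So the box determines $A$.

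*Case 2: a near miss $Q$, with closure $C$.* We cannot simply add $Q$ to $\mathcal L$. Doing so may introduce guarantee clauses outside every witness, and then the single box $\mathcal A$ would expose the rival. Instead we change the query only inside $C$.

Keep all existential conjunctions and guarantee clauses of $q$. Replace each expression $\forall B\to h$ that $Q$ violates by
$$\forall B\to y\quad(y\in Q\setminus B),\qquad \forall B\cup\{x\}\to h\quad(x\in C\setminus Q,\ x\ne h).$$
Call the result $q_Q$. By Lemma 2.1(a), $\mathrm{cl}(B)=C$. So every legal tuple satisfies the new expressions. Their guarantee clauses lie inside $C$, which lies inside a witness. Hence $q$ and $q_Q$ agree on all boxes of legal tuples. They disagree on $\{U,Q\}$.

A separating box is therefore an answer to $q_Q$ that contains a tuple $X\notin\mathcal L$. Take any such $X$ in the box and any expression $\forall B\to h$ of $q$ that $X$ violates. This expression was replaced, and $X$ satisfies its replacements. That forces $X\cap\mathrm{cl}(B)=Q$. So the box determines $Q$. It also differs from every box of Case 1, since it contains an illegal tuple. ∎

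For example, suppose that the distinct universal bodies of a qhorn-1 query have $d_1,d_2,\dots$ heads. A near miss is the closure of one such body with a nonempty set of its heads removed. So $N=\sum_i(2^{d_i}-1)$. Without a promise about the user's intent, verifying such a query takes a number of questions exponential in the largest number of heads that share a body.

### 4.2 Verifying with bounded aliases

**Theorem 4.2.** *Fix $s\ge1$ and let $3n\le k\le2^{n/4}$. If the given and intended queries both have alias width at most $s$, then verifying a given query of size at most $k$ takes $\Theta(kn^{s-1})$ questions in the worst case.*

*Proof:* For the upper bound, replace the near-miss tests of Theorem 4.1 by tests of $\mathrm{cl}(B)\setminus Y$, for every expression $\forall B\to h$ and every block $Y\ni h$. There are $O(kn^{s-1})$ of these, and $a\le k$.

Suppose that an agreeing rival has $\mathcal L'\supsetneq\mathcal L$, and let $X$ be maximal in $\mathcal L'\setminus\mathcal L$. Some block $Y$ disjoint from $X$ has $X\cup Y\in\mathcal L'$, and by maximality $X\cup Y\in\mathcal L$. So $X$ violates an expression $\forall B\to h$ with $h\in Y$ and $\mathrm{cl}(B)\subseteq X\cup Y$. Then $\mathrm{cl}(B)\setminus Y=\mathrm{cl}(B)\cap X$ lies in $\mathcal L'\setminus\mathcal L$, although it was tested. Hence $\mathcal L'=\mathcal L$, and the rest of the argument is unchanged.

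For the lower bound, take the common part from Theorem 3.9, and add $\forall B_j\to z$ for all $j$ and all $z\in Z$. For each $j$ and each $s$-element set $Y\subseteq Z$, form a rival as follows. Delete the expressions $\forall B_j\to y$ for $y\in Y$. If $s\ge2$, add expressions $\forall B_j\cup\{y\}\to y'$ that form a cycle on $Y$.

All these queries have alias width at most $s$. The new legal tuples of the rival have selectors exactly $B_j$ and meet $Z$ in $Z\setminus Y$. So different rivals have disjoint sets of new legal tuples. The only witness of each query is $U$, so no question exposes two rivals. We need $m\binom ws=\Omega(kn^{s-1})$ questions. ∎

## 5. Related Work

**Learning and verifying queries.** The model, guarantee clauses and the alias construction are due to Abouzied et al. [1]. Our boxes $\mathcal A$ and $\mathcal A^A$ generalize their questions A1 and N1, and our near-miss tests generalize N2. They leave open how to check that the user's query lies in one of their subclasses. For intended queries in qhorn, Theorem 4.1 gives the cost of verifying without that assumption. Ten Cate and Dalmau [10] study unique characterizations and learning together for conjunctive queries, and learn the c-acyclic ones with polynomially many membership queries. Theorem 3.6 shows that for qhorn, polynomial characterizations do not give polynomial learning.

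**Teaching versus learning.** Teaching sets are due to Goldman and Kearns [12], among others. Hegedűs [15] bounds membership-query complexity through the extended teaching dimension, which also ranges over functions outside the class. Bshouty et al. [7] learn disjunctions of predicates at a cost governed by the largest number of immediate descendants anywhere in the concept lattice. Their lower bound, like that of Theorem 4.1, uses the fact that one example exposes only one neighbor. These are worst-case parameters of a class, and both are exponential for Horn formulas. Our bound depends only on the target. Polynomial bounds of this kind are known for monotone functions through "dualize and advance" [14], and flat search follows the spirit of that method.

**Horn formulas and closure systems.** Angluin, Frazier and Pitt [3] learn Horn formulas from membership and equivalence queries. Arias, Balcázar and Tîrnăucă [4] use closure and equivalence queries. Algorithm 1 has neither an equivalence nor a closure oracle, and Lemma 3.3 is its substitute for the latter. A box containing $U$ acts as a subset query in Angluin's sense [2].

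Quasi-closed sets come from [13], the neighbors of a closure system are described in [8, 9], and characteristic models are studied in [16]. Alias width one corresponds to convex geometries, or antimatroids, whose Horn descriptions and learning are studied in [18]. The expansion argument in Theorem 3.7 follows the distance argument for expander codes [17]. The reduction in Proposition 3.8 is Babin's [5]; we add only the bound on its near misses and the simulation.

## 6. Conclusion & Future Work

Every qhorn query with a small verification set can be learned with quasi-polynomially many questions, and we have determined the exponent up to an additive constant. For definite Horn formulas the same relation holds with single-tuple examples. For qhorn it cannot hold with small boxes.

Two questions remain. Our hard instances contain cyclic implications, and we do not know whether the exponential gap in tuples persists for acyclic queries. We also do not know whether any relation between verifying and learning survives when the data has two or more levels of nesting.
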